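\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Hd}{\mathcal H^{(2)}}
\newcommand{\Kc}{\mathcal K_c}
\newcommand{\Ko}{\mathcal K_o}

\title{A Short Proof of the Gramian Equations for\\ Quadratic-Bilinear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Benner and Goyal that the Volterra-series Gramians of a quadratic-bilinear (QB) system, when they exist, solve generalized Lyapunov equations. The proofs known to us derive one matrix equation for each order of the series and then add up these equations. We instead list the kernels without regard to their order, after which one application of the fundamental theorem of calculus gives the result. The argument covers the reachability, observability and truncated Gramians, and it does not need the assumption that the linear part is stable. Furthermore, we examine the local bounds for the energy functionals that accompany the theorem. A two-dimensional example shows that they are false in the generality stated. For a stable linear part, a symmetric Hessian and a positive definite reachability Gramian, we give a necessary and sufficient algebraic condition for each bound.
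\end{abstract}

\section{Introduction}
Balanced truncation reduces the order of a control system by discarding states that take much energy to reach and produce little output. For linear systems, these states are read off from two Gramians, and the method is practical because the Gramians solve Lyapunov equations; see, e.g., \cite{Ant}. For nonlinear systems, their role is played by energy functionals \cite{Sch}, which are much harder to compute. Benner and Goyal \cite{BG} developed an algebraic substitute for quadratic-bilinear (QB) systems
\begin{equation}\label{sys}
\dot x=Ax+Bu+g(x,u),\qquad y=Cx,\qquad
g(x,u):=H(x\otimes x)+\sum_{k=1}^m u_kN_kx,
\end{equation}
where $A,N_k\in\R^{n\times n}$, $H\in\R^{n\times n^2}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. They define Gramians $P$ and $Q$ as infinite sums of integrals of Volterra kernels. Their main result \cite[Theorems 3.1 and 3.2]{BG} says that, for stable $A$, these sums solve the matrix equations \eqref{eqP} and \eqref{eqQ} below whenever they exist. Their reduction method rests on this result, and it has also been used for the $\mathcal H_2$-norm of QB systems \cite{BGG} and for systems with quadratic outputs \cite{PN}.

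The proof in \cite{BG} treats the kernels of order $1$, $2$ and $i\ge3$ separately, derives a Lyapunov equation for each order, and sums the resulting hierarchy. Yu, Dong and Tang \cite[Theorem 2.2]{YDT} follow the same scheme for nonlinearities given by Hadamard products. More recently, Redmann \cite{Red26} has organized the expansion by binary trees and bilinear subsystems, obtaining output and error bounds as well. He reaches the same matrix equations by integrating a hierarchy of matrix differential equations and passing to the limit.

In this article, we show that no hierarchy of equations is needed. It appears only because the kernels are sorted by order. In the unsorted list of kernels, all indices run independently, and the nonlinear terms of the Lyapunov equation are visible at once.

The other central claim of \cite{BG}, Theorems 4.1 and 4.2 there, is that the controllability and observability energy functionals satisfy
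\begin{equation}\label{bounds}
L_c(x)\ge\tfrac12x^TP^{-1}x,\qquad L_o(x)\le\tfrac12x^TQx
\end{equation}
near the origin. These statements cannot be proved as they stand, since both have counterexamples. For stable $A$, symmetric $H$ and $P>0$, we determine exactly when each holds. Our tool is the classical method of storage functions \cite{Wil}, whose use for bounding reachable sets is standard \cite{BEFB}. Related energy estimates for bilinear systems can be found in \cite{BD,Red17} and, in discrete time, in \cite{ZC}. All our statements about \cite{BG} refer to the preprint of May 2017.

In Section~\ref{sec:pre}, we fix the notation. Section~\ref{sec:gram} contains the complete proof of the main theorem. In Section~\ref{sec:energy}, on which that proof does not depend, we treat the bounds \eqref{bounds}.

\section{Preliminaries}\label{sec:pre}
A matrix is called stable if all its eigenvalues have negative real part. The matrix $\Hd\in\R^{n\times n^2}$, the mode-2 matricization of the Hessian $H$, is defined by
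\begin{equation}\label{H2}
v^T\Hd(x\otimes z)=z^TH(x\otimes v)\qquad\text{for all }x,z,v\in\R^n.
\end{equation}
The Hessian is called symmetric if $H(x\otimes v)=H(v\otimes x)$ for all $x,v$.

\subsection{Gram matrices of kernels}
For a matrix-valued function $f$ of finitely many variables in $[0,\infty)$, we write $\Gamma(f):=\int ff^T$, the integral being taken over all variables of $f$. If there are none, then $\Gamma(f)=ff^T$. Clearly, $\Gamma$ is additive over the column blocks of $f$. For a constant matrix $M$ and square-integrable $f,h$ depending on disjoint sets of variables,
\begin{equation}\label{rules}
\Gamma(Mf)=M\Gamma(f)M^T,\qquad \Gamma(f\otimes h)=\Gamma(f)\otimes\Gamma(h),
\end{equation}
since $(f\otimes h)(f\otimes h)^T=ff^T\otimes hh^T$. Sums and integrals of positive semidefinite matrices may be rearranged freely, by Tonelli's theorem applied to their quadratic forms.

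\subsection{Energy functionals}
The following notions are needed only in Section~\ref{sec:energy}.

\begin{definition}[{see \cite{Sch} and \cite[Definitions 2.1 and 2.5]{BG}}]
The controllability energy $L_c(x_0)$ is the infimum of $\frac12\int_{-\infty}^0\|u\|^2dt$ over all trajectories of \eqref{sys} with $x(-\infty)=0$ and $x(0)=x_0$, where $\inf\emptyset=\infty$. Given $\alpha,\beta>0$, the observability energy $L_o(x_0)$ is the supremum of $\frac12\int_0^\infty\|y\|^2dt$ over all trajectories of the homogeneous system
\begin{equation}\label{hom}
\dot x=Ax+g(x,u),\qquad y=Cx,
\end{equation}
with $x(0)=x_0$, $x(\infty)=0$, $\|u\|_{L_2}\le\alpha$ and $\|u\|_{L_\infty}\le\beta$.
\end{definition}

\section{Gramians for QB Systems}\label{sec:gram}
In this section, the system matrices are arbitrary.

\subsection{Reachability Gramian}
We first recall the definition from \cite{BG}. The kernels $\bar P_i(t_1,\dots,t_i)$ are given by $\bar P_1=e^{At_1}B$ and, for $i\ge2$,
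\begin{equation}\label{kerP}
\bar P_i=e^{At_i}\big[H(\bar P_1\otimes\bar P_{i-2}),\dots,H(\bar P_{i-2}\otimes\bar P_1),\;
N_1\bar P_{i-1},\dots,N_m\bar P_{i-1}\big].
\end{equation}
The bracket depends on $t_1,\dots,t_{i-1}$. In each Kronecker product, the left factor takes the first of these variables and the right factor takes the rest. For $i=2$, there are no blocks with $H$. The reachability Gramian is
\[
P:=\sum_{i\ge1}P_i,\qquad P_i:=\Gamma(\bar P_i),
\]
and it is said to exist if the integrals and the series converge.

\begin{theorem}[{\cite[Theorem 3.1]{BG}, there for stable $A$}]\label{thm:P}
Whenever the reachability Gramian $P$ of \eqref{sys} exists, we have
\begin{equation}\label{eqP}
AP+PA^T+H(P\otimes P)H^T+\sum_{k=1}^mN_kPN_k^T+BB^T=0.
\end{equation}
\end{theorem}

\begin{proof}
Call the last variable of every kernel $t$. By \eqref{kerP}, the blocks of all the kernels together are the functions $e^{At}f$, where $f$ runs once through the list
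\begin{equation}\label{listP}
B,\qquad N_k\bar P_i,\qquad H(\bar P_i\otimes\bar P_j)\qquad(1\le k\le m,\ \ i,j\ge1).
\end{equation}
The indices are independent, so by \eqref{rules} the sum of $\Gamma(f)$ over this list is
\[
G:=BB^T+\sum_{k=1}^mN_kPN_k^T+H(P\otimes P)H^T.
\]
Hence $P=\int_0^\infty F(t)\,dt$ with $F(t):=e^{At}Ge^{A^Tt}$. As $F$ is integrable, so is $\dot F=AF+FA^T$, and therefore $F(t)\to0$. Thus, $AP+PA^T=\int_0^\infty\dot F\,dt=-G$.
\end{proof}

\subsection{Observability Gramian and truncated Gramians}
With the same conventions, the kernels of the dual system are $\bar Q_1=e^{A^Tt_1}C^T$ and, for $i\ge2$,
\[
\bar Q_i=e^{A^Tt_i}\big[\Hd(\bar P_1\otimes\bar Q_{i-2}),\dots,\Hd(\bar P_{i-2}\otimes\bar Q_1),\;
N_1^T\bar Q_{i-1},\dots,N_m^T\bar Q_{i-1}\big].
\]
The observability Gramian is $Q:=\sum_{i\ge1}Q_i$, where $Q_i:=\Gamma(\bar Q_i)$.

\begin{theorem}[{\cite[Theorem 3.2]{BG}, there for stable $A$}]\label{thm:Q}
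Whenever the Gramians $P$ and $Q$ of \eqref{sys} exist, we have
\begin{equation}\label{eqQ}
A^TQ+QA+\Hd(P\otimes Q)(\Hd)^T+\sum_{k=1}^mN_k^TQN_k+C^TC=0.
\end{equation}
\end{theorem}

\begin{proof}
The blocks are now $e^{A^Tt}f$, where $f$ runs once through
\begin{equation}\label{listQ}
C^T,\qquad N_k^T\bar Q_i,\qquad \Hd(\bar P_i\otimes\bar Q_j)\qquad(1\le k\le m,\ \ i,j\ge1).
\end{equation}
By \eqref{rules}, the sum $G$ of the $\Gamma(f)$ consists of the last three terms of \eqref{eqQ}. So $Q=\int_0^\infty e^{A^Tt}Ge^{At}dt$, and $A^TQ+QA=-G$ as before.
\end{proof}

The truncated Gramians $P_{\mathcal T}$ and $Q_{\mathcal T}$ of \cite{BG} are obtained by keeping only $i=j=1$ in \eqref{listP} and \eqref{listQ}. They exist if $A$ is stable, and the same proof applies to the shortened lists.

\begin{corollary}[{\cite[Corollary 3.4]{BG}}]
For stable $A$, we have
\begin{align*}
AP_{\mathcal T}+P_{\mathcal T}A^T+H(P_1\otimes P_1)H^T+\textstyle\sum_kN_kP_1N_k^T+BB^T&=0,\\
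A^TQ_{\mathcal T}+Q_{\mathcal T}A+\Hd(P_1\otimes Q_1)(\Hd)^T+\textstyle\sum_kN_k^TQ_1N_k+C^TC&=0.
\end{align*}
\end{corollary}

\begin{remark}
The rules \eqref{rules} are also used in \cite{BG}, and differentiating $F$ is the textbook argument for linear systems \cite{Ant}. The simplification comes from the list \eqref{listP}. It removes the case distinction, the equations for the individual $P_i$, and the convolution sums $P_1\otimes P_{i-2}+\dots+P_{i-2}\otimes P_1$ that otherwise have to be formed and reassembled.
\end{remark}

\section{Energy Functionals and Gramians}\label{sec:energy}
We now turn to the bounds \eqref{bounds}. As in \cite{BG}, we make the following assumption.
\begin{quote}
(S)\quad $A$ is stable, $H$ is symmetric, $P>0$ solves \eqref{eqP} and, where it occurs, $Q\ge0$ solves \eqref{eqQ}.
\end{quote}
For $L_o$, the matrix $B$ is dropped from the dynamics \eqref{hom} but kept in \eqref{eqP}. Dropping it in both would force $C=0$, because \eqref{eqP} and \eqref{eqQ} imply $\operatorname{tr}(CPC^T)=\operatorname{tr}(B^TQB)$.

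The bounds are decided on the subspaces where $P$ and $Q$ agree with the Gramians of the linear part,
\[
\Kc:=\Ker(P-P_1),\qquad \Ko:=\Ker(Q-Q_1).
\]
To describe them, we use a fact from linear algebra.

\begin{lemma}\label{lem}
Let $A$ be stable, $R\ge0$ and $AD+DA^T=-R$. Then $D\ge0$, and $\Ker D$ is the largest $A^T$-invariant subspace of $\Ker R$. For all small $\varepsilon>0$, the solution of $AY+YA^T=-\varepsilon D$ satisfies $\Ker Y=\Ker D$ and $0\le Y\le D$.
\end{lemma}

\begin{proof}
We have $D=\int_0^\infty e^{At}Re^{A^Tt}dt$, so $Dz=0$ if and only if $Re^{A^Tt}z=0$ for all $t\ge0$. This is the first claim. Applied to $\varepsilon D$ in place of $R$, it gives $Y\ge0$ and $\Ker Y=\Ker D$. Since $Y$ is proportional to $\varepsilon$, we get $Y\le D$ for small $\varepsilon$.
\end{proof}

\subsection{Controllability energy}
The lemma applies to $D=P-P_1$ with $R=H(P\otimes P)H^T+\sum_kN_kPN_k^T$. As $P>0$, the space $\Kc$ is the largest $A^T$-invariant subspace annihilated by $H^T$ and all $N_k^T$. In particular, $g(x,u)\perp\Kc$ for all $x$ and $u$.

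\begin{theorem}\label{thm:Lc}
Under assumption \textup{(S)}, the bound $L_c(x)\ge\frac12x^TP^{-1}x$ holds in some neighborhood of the origin if and only if
\begin{equation}\label{condc}
g(Pz,B^Tz)=0\qquad\text{for all }z\in\Kc.
\end{equation}
In particular, it holds if $\Kc=\{0\}$, that is, if the pair $(A,[H,N_1,\dots,N_m])$ is controllable.
\end{theorem}

\begin{proof}
Assume \eqref{condc}. Take $Y$ from Lemma~\ref{lem} and set $X:=P_1+Y$. Then $X\le P$, $X=P$ on $\Kc$, and
\[
AX+XA^T+BB^T=-\varepsilon D.
\]
Moreover, $X>0$, since $\Ker X=\Ker P_1\cap\Kc=\Ker P$. Put $V(x):=x^TX^{-1}x$, $z:=X^{-1}x$ and $w:=u-B^Tz$. Completing the square gives, along \eqref{sys},
\[
\dot V=\|u\|^2-\|w\|^2-\varepsilon z^TDz+2z^Tg(x,u).
\]
Split $z=z_\parallel+z_\perp$ with $z_\parallel\in\Kc$ and $z_\perp\perp\Kc$. Then $z^Tg=z_\perp^Tg$ and $\varepsilon z^TDz\ge\delta\|z_\perp\|^2$ with a constant $\delta>0$. The quadratic map $q(z):=g(Xz,B^Tz)$ vanishes on $\Kc$, so for a constant $c$,
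\[
\|g(x,u)\|=\Big\|q(z)-q(z_\parallel)+\sum_kw_kN_kXz\Big\|\le c\|z\|\big(\|z_\perp\|+\|w\|\big).
\]
Consequently,
\[
\dot V\le\|u\|^2-(1-c\|z\|)\|w\|^2-(\delta-3c\|z\|)\|z_\perp\|^2.
\]
Thus, there is $\rho>0$ such that $\dot V\le\|u\|^2$ whenever $V\le\rho$, whatever the input. Let $0<V(x_0)\le\rho$, and take any trajectory from $0$ to $x_0$. Integrating up to the first time at which $V$ equals $V(x_0)$ yields $\|u\|_{L_2}^2\ge V(x_0)\ge x_0^TP^{-1}x_0$.

Conversely, assume the bound. For small $z\in\Kc$ and $t\le0$, put $\zeta(t):=e^{-A^Tt}z\in\Kc$ and $u:=B^T\zeta$. The linear part responds to this input with $P_1\zeta=P\zeta$. By the contraction principle, applied in the continuous functions on $(-\infty,0]$ that vanish at $-\infty$, the equation
\[
x=P\zeta+r,\qquad r(t):=\int_{-\infty}^te^{A(t-s)}g(x(s),u(s))\,ds,
\]
has a solution with $\sup_t\|x(t)\|=O(\|z\|)$. It is a trajectory of \eqref{sys}. Since $g\perp\Kc$ and $\Kc$ is $A^T$-invariant, we have $r\perp\Kc$. Hence, at every time $t\le0$,
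\[
\zeta^TP\zeta=\int_{-\infty}^t\|u\|^2ds\ \ge\ 2L_c(x)\ \ge\ x^TP^{-1}x=\zeta^TP\zeta+r^TP^{-1}r.
\]
So $r\equiv0$, and $g(x,u)=\dot r-Ar\equiv0$. At $t=0$, this is \eqref{condc} for small $z$, and homogeneity gives it for all $z\in\Kc$.
\end{proof}

\subsection{Observability energy}
Next, we apply Lemma~\ref{lem} with $A^T$ in place of $A$ to
\[
E:=Q-Q_1,\qquad \Theta:=\Hd(P\otimes Q)(\Hd)^T+\sum_kN_k^TQN_k,
\]
which satisfy $A^TE+EA=-\Theta$. It shows that $0\le E\le Q$, that $\Ko$ is $A$-invariant, and that $\Ker Q\subseteq\Ko\subseteq\Ker\Theta$. By $P>0$, \eqref{H2} and the symmetry of $H$, the last inclusion means
\begin{equation}\label{vanish}
QN_kv=0,\qquad QH(x\otimes v)=QH(v\otimes x)=0\qquad(v\in\Ko,\ x\in\R^n).
\end{equation}
Below, $\pi$ is the orthogonal projection onto $\Ko^\perp$, and $x_\perp:=\pi x$.

\begin{theorem}\label{thm:Lo}
Under assumption \textup{(S)}, there are $\alpha,\beta>0$ such that $L_o(x)\le\frac12x^TQx$ holds in some neighborhood of the origin if and only if
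\begin{equation}\label{condo}
N_k^TQv=0\qquad\text{for all }v\in\Ko\text{ and }1\le k\le m.
\end{equation}
In particular, this is the case if $Q>Q_1$ or if all $N_k$ vanish.
\end{theorem}

\begin{proof}
Assume \eqref{condo}. Take $Y$ from Lemma~\ref{lem} and set $Z:=Q_1+Y$. Then $0\le Z\le Q$, $Z=Q$ on $\Ko$, and $A^TZ+ZA+C^TC=-\varepsilon E$. The first two properties show that \eqref{vanish} and \eqref{condo} also hold with $Z$ in place of $Q$. Along \eqref{hom}, we thus have
\[
\frac{d}{dt}x^TZx+\|y\|^2=-\varepsilon x_\perp^TEx_\perp+2x^TZH(x_\perp\otimes x_\perp)+2\sum_ku_kx_\perp^TZN_kx_\perp .
\]
As $E$ is positive definite on $\Ko^\perp$, this is nonpositive when $x$ and $u$ are small. For such $x$ and $u$, the function $x^TSx$ with $A^TS+SA=-I$ is also nonincreasing. So if $\beta$ and $x_0$ are small, the state remains small, and integration gives $\int_0^\infty\|y\|^2dt\le x_0^TZx_0\le x_0^TQx_0$.

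Conversely, assume the bound. Fix $k$, a small $v\in\Ko$ and any $b\in\Ko^\perp$. For small $\tau>0$, take $x_0=v+\tau^2b$, and let $u=\beta e_k$ on $[0,\tau]$ and $u=0$ afterwards. This input is admissible, and the trajectory is bounded uniformly in $\tau$ and tends to $0$. By \eqref{vanish}, we have $g(x,u)-g(x_\perp,u)\in\Ker Q\subseteq\Ko$, so that
\[
\dot x_\perp=\pi Ax_\perp+\pi g(x_\perp,u),\qquad x_\perp(0)=\tau^2b.
\]
The map $\pi A$ is stable on $\Ko^\perp$, because $\Ko$ is $A$-invariant. Hence $\|x_\perp\|_{L_2}^2=O(\tau^4)$, while $x=v+O(\tau)$ and $x_\perp=\tau^2b+O(\tau^3)$ on $[0,\tau]$. Integrating the derivative of $x^TQx$ gives
\[
0\ge\int_0^\infty\|y\|^2dt-x_0^TQx_0
=\int_0^\infty\big(2x^TQg(x_\perp,u)-x_\perp^T\Theta x_\perp\big)dt
=2\beta\tau^3\,v^TQN_kb+O(\tau^4).
\]
Letting $\tau\to0$ for $b$ and for $-b$, we obtain $v^TQN_kb=0$. For $b\in\Ko$, the same holds by \eqref{vanish}, and \eqref{condo} follows.
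\end{proof}

Without \eqref{condc} and \eqref{condo}, the bounds survive with an arbitrarily small loss.

\begin{corollary}
Assume \textup{(S)} and let $0<\theta<1$. For small $\beta$, there is a neighborhood of the origin in which
\[
L_c(x)\ge\frac\theta2x^TP^{-1}x,\qquad L_o(x)\le\frac1{2\theta}x^TQx.
\]
\end{corollary}

\begin{proof}
Let $X:=P+Y$ with $AY+YA^T=-\varepsilon I$. For small $\varepsilon$, we have $X\le P/\theta$ and $AX+XA^T+BB^T\le-\varepsilon I$. The first half of the proof of Theorem~\ref{thm:Lc} then applies with $\{0\}$ in place of $\Kc$.

Likewise, let $Z:=Q+Y$ with $A^TY+YA=-\varepsilon Q$. Lemma~\ref{lem} gives $\Ker Y=\Ker Q$. So for small $\varepsilon$, we have $Z\le Q/\theta$ and $A^TZ+ZA+C^TC\le-\varepsilon Q$. The first half of the proof of Theorem~\ref{thm:Lo} applies with $\Ker Q$ in place of $\Ko$, and on $\Ker Q$ condition \eqref{condo} is trivial.
\end{proof}

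Finally, we show that both conditions can fail for a system that meets the hypotheses of \cite[Theorems 4.1 and 4.2]{BG}. The proofs given there absorb small indefinite terms into a matrix that is only semidefinite.

\begin{example}
Consider
\[
\dot x_1=-x_1+u_1,\qquad \dot x_2=-x_2+x_1u_1+u_2,\qquad y=x,
\]
so that $A=-I$, $B=C=I$, $N_1=e_2e_1^T$, $N_2=0$ and $H=0$. The system is controllable, since the two inputs prescribe $\dot x$ freely. All kernels of order at least $3$ vanish. The Gramians, which are the unique solutions of \eqref{eqP} and \eqref{eqQ}, are
\[
P=\operatorname{diag}\big(\tfrac12,\tfrac34\big),\qquad Q=\operatorname{diag}\big(\tfrac34,\tfrac12\big).
\]
For $a\ne0$, the input $u=(2ae^t,0)^T$ on $(-\infty,0]$ has the trajectory $x=(ae^t,\frac23a^2e^{2t})^T$. At its endpoint $x_0$,
\[
L_c(x_0)\le a^2<a^2+\tfrac8{27}a^4=\tfrac12x_0^TP^{-1}x_0 .
\]
Next, given any $\alpha,\beta>0$, choose an admissible input with $u_1\ge0$ not zero almost everywhere. Put $U(t):=\int_0^tu_1\,ds$ and $\kappa:=\int_0^\infty e^{-2t}U\,dt>0$. The solution of \eqref{hom} from $x_0=(a,b)^T$ is $e^{-t}(a,\,b+aU)^T$. Therefore,
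\[
2L_o(x_0)-x_0^TQx_0\ge2\kappa ab-\tfrac14a^2>0\qquad\text{for }0<a<8\kappa b.
\]
Thus, both bounds \eqref{bounds} fail in every neighborhood of the origin.
\end{example}

\section{Conclusions}
We have derived the generalized Lyapunov equations for the Gramians of a QB system from a single list of kernels and one integration, assuming only that the Gramians exist. We have also seen that the accompanying local energy bounds need an additional hypothesis. Under assumption (S), they hold exactly when \eqref{condc} and \eqref{condo}, respectively, are satisfied, and they always hold up to a factor arbitrarily close to one.

\end{document}
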